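# Ideal Atomic Decomposition of Points and Lines: The Sharp Spacing Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let a function on the plane be a sum of Meyer wavelets and orthonormal ridgelets. Donoho and Huo showed that ℓ¹ minimization identifies the terms if at most a constant times $2^{j/2}$ of them occur at level $j$. We show that far more are allowed when they are kept apart. Suppose the atoms lie in a bounded window and at sufficiently fine levels. If at level $j$ the centers of the wavelets are $C2^{-3j/4}$ apart, and so are the lines of the ridgelets, then recovery is exact for all summable coefficients. This admits on the order of $2^{3j/2}$ atoms per level and involves no randomness. The spacing is optimal up to the constant.**

**Weighting the ℓ¹ norm trades one spacing against the other, with critical product of order $2^{-3j/2}$. These results come from an uncertainty principle in which a local Riesz potential replaces the number of atoms. The method also separates finitely many bases of spherical shells in $\mathbf R^d$ at fine levels and spacing $C2^{-(d+1)j/(2d)}$. We do not claim that this last exponent is optimal.**

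***Index Terms*—Basis pursuit, geometric separation, mutual coherence, ridgelets, Riesz potential, uncertainty principle, wavelets.**

## I. Introduction

A main reason for merging two bases into one dictionary is to separate two kinds of structure, such as the points and the lines in an image. Donoho and Huo [1] proved that Basis Pursuit [2] does this exactly when the structures are sparse enough. For wavelets and ridgelets, their Theorem I.4 allows $c2^{j/2}$ atoms at level $j$. A bounded window has $N\asymp 2^{2j}$ degrees of freedom at that level, so this is only $N^{1/4}$ atoms.

They also suggested that coherence bounds are far too cautious for scattered supports. For spikes and sinusoids, "scattered" cannot just mean "well separated," because the picket fence is evenly spaced in both domains. Later work has therefore mostly taken it to mean "random."

For points and lines the situation is different. We prove that separation alone takes exact recovery to $N^{3/4}$ atoms, and that it takes it no further.

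### A. Wavelets and Ridgelets

Throughout, $\delta=2^{-j}$. The Meyer basis of $L^2(\mathbf R^d)$ consists of the functions
$$\psi_Q(x)=\delta^{-d/2}\Psi((x-x_Q)/\delta),$$
with level $j\in\mathbf Z$ and *center* $x_Q\in\delta\mathbf Z^d$. Here $\Psi$ is one of finitely many Schwartz functions with spectrum in $\{2\pi/3\le|\xi|_\infty\le 8\pi/3\}$. We take $d=2$ whenever ridgelets are involved, and we identify angles with unit vectors.

The orthonormal ridgelets [3] are given, for $\eta>0$, by
$$\hat\rho_\lambda(\eta\omega)=c_0\,\eta^{-1/2}\left[\hat\psi_{jk}(\eta)\,v^\epsilon_{il}(\omega)+\hat\psi_{jk}(-\eta)\,v^\epsilon_{il}(\omega+\pi)\right].\tag{1.1}$$
The $\psi_{jk}$ are one-dimensional Meyer wavelets. The $v^\epsilon_{il}$ are periodized Meyer scaling functions with $i=\max(i_0,j)$, or periodized Meyer wavelets with $i\ge\max(i_0,j)$. The integer $i_0$ is fixed, and $0\le l<2^{i-1}$. By [3], the $\rho_\lambda$ form an orthonormal basis of $L^2(\mathbf R^2)$.

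The ridgelet $\rho_\lambda$ has level $j$. Its *line* is $\ell_\lambda=\{x: x\cdot\theta_\lambda=t_\lambda\}$, where $t_\lambda=k2^{-j}$ and $\theta_\lambda=2\pi l2^{-i}$. The distance between two lines is $|t-t'|+|\theta-\theta'|$, minimized over their orientations.

Fix $R\ge1$. The *window* consists of the wavelets with $|x_Q|\le R$ and the ridgelets with $|t_\lambda|\le R$ and $i\le j+R$. A set of atoms of one kind is *$(r,m)$-spaced* if it is a union of $m$ sets, in each of which the centers, or the lines, are at mutual distance at least $r$. An atom is *active* if its coefficient is nonzero.

We consider
$$(P_1):\quad \min\ \|\alpha\|_1+\|\beta\|_1\quad\text{s.t.}\quad f=\sum_Q\alpha_Q\psi_Q+\sum_\lambda\beta_\lambda\rho_\lambda .$$
Competing representations may use all atoms of both bases, including those outside the window.

*Theorem I.1:* For all $R,m$ there is a constant $C$ with the following property. Let $f$ have a summable representation whose active atoms lie in the window, at levels $j\ge C$. Suppose that at each level the active wavelets are $(C2^{-3j/4},m)$-spaced, and so are the active ridgelets. Then this representation is the unique solution of $(P_1)$.

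Conversely, there is $c>0$ such that, for every large $j$, some $(c2^{-3j/4},1)$-spaced sum of level-$j$ wavelets centered in the unit disc is not a solution of $(P_1)$.

Nothing is assumed about the position of the points relative to the lines. The points may also be collinear, and the lines concurrent.

### B. Unequal Spacings

Let $(w_j)$ be positive weights with $1/2\le w_{j+1}/w_j\le2$. Let $(P_w)$ be the problem of minimizing
$$\|(\alpha,\beta)\|_w=\sum|\alpha_Q|+\sum w_{j(\lambda)}|\beta_\lambda|$$
over square-summable representations of $f$. Put
$$s_j=2^{-j/2}/w_j,\qquad s_j'=2^{-j/2}w_j,\qquad r_j=(\delta s_j)^{1/2},\qquad r_j'=(\delta s_j')^{1/2}.$$
Then $s_js_j'=\delta$, and $r_jr_j'=2^{-3j/2}$ whatever the weights.

*Theorem I.2:*

a) For all $R,m$ there is a constant $C$, independent of the weights, with the following property. Let a representation of finite weighted norm have its active atoms in the window, at levels where $s_j,s_j'\le1/C$. Suppose that at each level its wavelets are $(Cr_j,m)$-spaced and its ridgelets are $(Cr_j',m)$-spaced. Then it is the unique solution of $(P_w)$.

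b) There are $R,m$ and $c>0$, independent of the weights, such that whenever $s_j,s_j'\le c$, the window contains two finite sums that do not solve $(P_w)$. One is a $(cr_j,1)$-spaced sum of level-$j$ wavelets. The other is a $(cr_j',m)$-spaced sum of ridgelets at levels within a bounded distance of $j$.

Theorem I.1 is the case $w_j=1$. Taking $w_j=c2^{j/2}$ with $c$ small allows, at each fine level, a fixed positive fraction of all wavelets in the window together with on the order of $2^j$ ridgelets. Along the whole trade-off, the product of the two permitted counts has order $N^{3/2}$. The corresponding product for spikes and sinusoids has order $N$ [4].

### C. The Underlying Uncertainty Principle

For a set $P$ of level-$j$ atoms of one kind and a length $S$, define
$$\kappa(P;S)=\sup_{p\in P}\sum_{p'\in P\setminus\{p\}}k_S(\operatorname{dist}(p,p')),\qquad k_S(u)=\frac{\delta}{u}\Big(1+\frac uS\Big)^{-d}.$$
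This is a Riesz potential, damped beyond distance $S$.

*Theorem I.3:* There is $C=C(R)$ with the following property. Let $s_j,s_j'\le1$, and let $T$ and $W$ be sets of level-$j$ wavelets and ridgelets in the window. For $h\in L^2(\mathbf R^2)$, let $Z_j(h)$ be the weighted ℓ¹ norm of its coefficients in both bases at the levels $|j'-j|\le C$. Then
$$\sum_{Q\in T}|\langle h,\psi_Q\rangle|\le C\big(\kappa(T;s_j)^{1/5}+s_j\big)Z_j(h),\tag{1.2}$$
$$w_j\sum_{\lambda\in W}|\langle h,\rho_\lambda\rangle|\le C\big(\kappa(W;s_j')^{1/5}+s_j'\big)Z_j(h).\tag{1.3}$$

For a single atom and $w_j=1$, the factor on the right is $C2^{-j/2}$, which is the capacity bound of [1]. The new feature is that the number of atoms does not appear.

### D. Curved Atoms and Several Bases

For real $\tau$, the functions $e^{i\tau|D|}\psi_Q$ form an orthonormal basis of $L^2(\mathbf R^d)$. At fine levels they concentrate on spheres of radius $|\tau|$.

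*Theorem I.4:* Fix $d\ge2$, $m$, and distinct real numbers $\tau_1,\dots,\tau_J$, and merge the $J$ corresponding bases. There is a constant $C$ with the following property. Let a summable representation use only levels $j\ge C$. Suppose that, in each basis and at each level, the active centers are $(C2^{-(d+1)j/(2d)},m)$-spaced. Then it is the unique representation of minimum ℓ¹ norm.

### E. Relation to Earlier Work

The closest deterministic refinements of [1] sum inner products over the active set. Examples are Tropp's recovery criteria [5] and the cluster coherence of Donoho and Kutyniok [6]. A line can meet about $1/r$ of the $r$-separated centers, and each inner product is bounded by $C2^{-j/2}$. This argument therefore needs $r\gtrsim2^{-j/2}$, which allows $N^{1/2}$ atoms. At our spacing its bound is of order $2^{j/4}$ and gives no conclusion.

The geometric separation theorems of [6]–[8] treat general curves, but for a fixed set of singularities and with an error that vanishes only asymptotically. The results of [9]–[11] concern random supports. Spacing conditions for a single family of spikes appear in [12], [13].

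Several of our tools are borrowed:

- The passage from concentration to uniqueness is from [1].
- The splitting into packets is the second dyadic decomposition [14], which also underlies curvelets.
- Counting bad directions by a Riesz potential is Kaufman's idea [15].
- The examples in Section VI are akin to the lattices of small average half-plane discrepancy in [16].

Our exponents also occur in incidence bounds for well-spaced tubes [17] and in Falconer's distance theorem [18]. We use neither result.

### F. Contents

Section II derives recovery from Theorem I.3. Sections III–V prove that theorem. Section VI constructs the counterexamples, Section VII treats spherical shells, and Section VIII discusses what remains open.

## II. From Concentration to Uniqueness

Suppose $P$ is $r$-separated. For $u\ge r$, a ball of radius $u$ contains at most $C(u/r)^d$ of its members. This holds for centers and, with $d=2$, for lines. Summing over dyadic $u$ gives
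$$\kappa(P;S)\le C\,\delta S^{d-1}/r^d.\tag{2.1}$$

Let $\Gamma$ be the active set in Theorem I.2a. Apply (1.2), (1.3) and (2.1) to each of the $m$ separated families at each level, and add. Every level occurs in boundedly many of the $Z_j$. So, if the constant in the theorem is large enough, $\Gamma$ carries at most a quarter of the weighted ℓ¹ norm of the two coefficient sequences of any $h$.

Let $y$ be the given representation and $y+z$ another one of finite norm. The wavelet part of $z$ synthesizes some $h$, and the ridgelet part synthesizes $-h$. Hence $\|z_\Gamma\|_w\le\frac14\|z\|_w$, and
$$\|y+z\|_w\ge\|y\|_w-\|z_\Gamma\|_w+\|z_{\Gamma^c}\|_w\ge\|y\|_w+\tfrac12\|z\|_w.$$
This proves Theorem I.2a, given Theorem I.3.

The argument also gives stability. If $y$ is not supported on $\Gamma$, the right side loses $2\|y_{\Gamma^c}\|_w$. Every representation of no greater norm then lies within $4\|y_{\Gamma^c}\|_w$ of $y$.

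## III. Thinning

A coherence argument expands each active atom in the other basis. We first cut the atom into pieces, and expand only some of the pieces there. The others are expanded in the atom's own basis.

Let $(e_q)$ be an orthonormal basis with a pseudometric on its indexes, and let $P$ be a locally finite set of indexes. For $p\in P$, suppose that $e_p=\sum_\nu e_{p\nu}$ in $L^2$. Put $n=d+2$. Suppose there are numbers $\sigma_{p\nu}\ge0$ and $D_{p\nu}(q)\ge0$ such that, for all $q$ and all $A\ge1$,
$$|\langle e_{p\nu},e_q\rangle|\le C\sigma_{p\nu}(1+D_{p\nu}(q))^{-n-1},\tag{3.1}$$
$$\sum_{\nu:\,D_{p\nu}(q)\le A}\sigma_{p\nu}\le CA^n\,k_S(\operatorname{dist}(p,q)).\tag{3.2}$$

Fix $K\ge1$. Call the piece $e_{p\nu}$ *crowded* if $D_{p\nu}(p')\le3K$ for some $p'\in P\setminus\{p\}$, and *free* otherwise.

*Lemma III.1:* For every $q$,
$$\sum_{\rm crowded}|\langle e_{p\nu},e_q\rangle|\le CK^n\kappa(P;S).$$

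*Proof:* Let $p_0$ be a member of $P$ nearest to $q$. Apply (3.2) with $p=p_0$, $A=3K$, and each $p'\in P\setminus\{p_0\}$ in place of $q$. The crowded pieces of $e_{p_0}$ then have total weight at most $CK^n\kappa$. By (3.1), this bounds their contribution.

For $p\ne p_0$, we sum over all pieces. By (3.1), (3.2) and a dyadic decomposition in $A$, they contribute at most $Ck_S(\operatorname{dist}(p,q))$. Now $\operatorname{dist}(p,q)\ge\frac12\operatorname{dist}(p,p_0)$ and $k_S(u/2)\le2^{d+1}k_S(u)$. So these contributions total at most $C\kappa$. □

Let $h=\sum c_\iota g_\iota$ be any $L^2$-convergent expansion. Write $\langle h,e_p\rangle=\sum_\nu\langle h,e_{p\nu}\rangle$. Expand $h$ in the $e_q$ against crowded pieces, and in the $g_\iota$ against free ones. This gives
$$\sum_{p\in P}|\langle h,e_p\rangle|\le CK^n\kappa(P;S)\,{\sum_q}'|\langle h,e_q\rangle|+\sum_\iota|c_\iota|\sum_{\rm free}|\langle e_{p\nu},g_\iota\rangle|,\tag{3.3}$$
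where the primed sum omits those $e_q$ that are orthogonal to every piece.

We will bound the last inner sum by packing. For a given $g_\iota$ we define when a piece is *$A$-near*, in such a way that all inner products are at most $CM$, and those of pieces that are not $A$-near are at most $C_LMA^{-L}$ for every $L$. If at most $BA^{C}$ free pieces are $A$-near for each $A\ge1$, then dyadic summation gives
$$\sum_{\rm free}|\langle e_{p\nu},g_\iota\rangle|\le CMB.\tag{3.4}$$

## IV. Packets

Let $\delta\le s\le1$. A *packet* of length $s$ at $(x_0,\theta)$ is a function
$$\gamma(x)=(\delta s^{d-1})^{-1/2}\,G\Big(\frac{(x-x_0)\cdot\theta}{\delta},\frac{(x-x_0)^\perp}{s}\Big)$$
with spectrum in $\{1/C\le\delta|\xi|\le C\}$. The symbol $\perp$ denotes the component orthogonal to $\theta$. In each family of packets below, $G$ stays in a bounded subset of the Schwartz space, independent of $j$ and $s$. A packet is orthogonal to all wavelets and ridgelets except those with $|j'-j|\le C$.

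For a point $x$, and for a line $\ell$ when $d=2$, put
$$D(x)=\max\Big(\frac{|x-x_0|}{s},\frac{|(x-x_0)\cdot\theta|}{\delta}\Big),\qquad D'(\ell)=\max\Big(\frac{s\,\angle(\theta,\ell)}{\delta},\frac{\operatorname{dist}(x_0,\ell)}{\delta}\Big).$$
Here $\angle(\theta,\ell)\in[0,\pi/2]$ is the angle between $\theta$ and the nearer normal of $\ell$. Below, $L$ is an arbitrary fixed exponent, on which constants may depend.

*Lemma IV.1:* A packet satisfies
$$|\langle\gamma,\psi_Q\rangle|\le C(\delta/s)^{(d-1)/2}(1+D(x_Q))^{-L},\tag{4.1}$$
and, for $d=2$,
$$|\langle\gamma,\rho_\lambda\rangle|\le Cs^{1/2}\,2^{-3(i-j)/2}(1+|x_0|)^{L+1}(1+D'(\ell_\lambda))^{-L}.\tag{4.2}$$

*Proof:* We may assume that the atom has level $j'$ with $|j'-j|\le C$. For (4.1), integrate absolute values, using
$$1+D(x_Q)\le(1+D(x))(1+|x-x_Q|/\delta).$$

For (4.2), use (1.1) and polar coordinates. Up to a constant, the inner product is $\int_0^{2\pi}I(\omega)v^\epsilon_{il}(\omega)\,d\omega$, where
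$$I(\omega)=\int_{\mathbf R}\hat\gamma(\eta\omega)|\eta|^{1/2}\overline{\hat\psi_{j'k}(\eta)}\,d\eta.$$
Put $\eta=u/\delta$ and $\Delta=\omega-\theta$. Then $I(\omega)$ is a bounded multiple of
$$(s/\delta)^{1/2}\int e^{-iu(x_0\cdot\omega-t_\lambda)/\delta}\,\hat G\big(u\cos\Delta,\ u(s/\delta)\sin\Delta\big)\,|u|^{1/2}\,\overline{\hat\psi(2^{j-j'}u)}\,du.$$
The integrand is supported where $|u|\asymp1$. There the factor $\hat G$ and all its $u$-derivatives decay rapidly in $(s/\delta)|\sin\Delta|$. Integration by parts gives
$$|I(\omega)|+\frac{\delta\,|I'(\omega)|}{1+|x_0|}\le C(s/\delta)^{1/2}E(\omega)^{-L},\qquad E(\omega)=1+\frac{s|\sin\Delta|+|x_0\cdot\omega-t_\lambda|}{\delta}.$$

We also have
$$E(\theta_\lambda)\le E(\omega)(1+|x_0|)(1+|\omega-\theta_\lambda|/\delta).$$
The function $2^{-i/2}v^\epsilon_{il}$ is bounded and decays rapidly in $2^i|\omega-\theta_\lambda|$, and $2^{-i}\le C\delta$. Integrating in $\omega$ gives (4.2) with $2^{-(i-j)/2}$ in place of $2^{-3(i-j)/2}$.

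For scaling functions $i-j$ is bounded, so this suffices. For angular wavelets, which have mean zero, replace $I(\omega)$ by $I(\omega)-I(\theta_\lambda)$. The bound on $I'$ then supplies the missing factor $2^{-i}/\delta$. □

*Lemma IV.2:* Let $\delta\le s\le1$.

a) Let $\Theta$ be a maximal $\delta/(10s)$-separated subset of the unit sphere. Every level-$j$ wavelet is a sum
$$\psi_Q=\sum_{\theta\in\Theta}(\delta/s)^{(d-1)/2}\gamma_{Q\theta},$$
where $\gamma_{Q\theta}$ is a packet of length $s$ at $(x_Q,\theta)$.

b) Every level-$j$ ridgelet in the window is a sum $\sum_{y\in s\mathbf Z}e_{\lambda y}$. For every $L$, the piece $e_{\lambda y}$ is $s^{1/2}(1+|y|)^{-L}$ times a packet of length $s$ at $(t_\lambda\theta_\lambda+y\theta_\lambda^\perp,\ \theta_\lambda)$.

*Proof:* a) Multiply $\hat\psi_Q$ by a smooth angular partition of unity, subordinate to caps of radius $\delta/(5s)$ around the points of $\Theta$. Remove the factor $e^{-ix_Q\cdot\xi}$ and use the coordinates $\xi=u\theta/\delta+v/s$, with $v\perp\theta$. Each term becomes $\delta^{d/2}$ times a function with uniformly bounded derivatives, supported where $u\asymp1$ and $|v|\le C$.

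b) Write $t=t_\lambda$ and $\theta=\theta_\lambda$. We first show that $\rho_\lambda$ is a packet of length $1$ at $(t\theta,\theta)$. This means that $\delta^{-1/2}e^{it\theta\cdot\xi}\hat\rho_\lambda(\xi)$ is bounded in the Schwartz space in the coordinates $\xi=u\theta/\delta+v\theta^\perp$.

Consider the first term of (1.1). Within angle $\pi/4$ of $\theta$ we have $u\asymp1$, and the angle from $\theta$ is $\arctan(\delta v/u)$. Since $2^{-i}\asymp\delta$, the factor $\delta^{1/2}v^\epsilon_{il}$ and all its $(u,v)$-derivatives decay rapidly in $v$. The remaining phase is
$$t(|\xi|-\theta\cdot\xi)=\frac{t\,\delta v^2}{u+\sqrt{u^2+\delta^2v^2}},$$
whose derivatives grow at most polynomially in $v$.

Outside this sector, the angular factor and its derivatives are $O(\delta^L)$ for every $L$. This absorbs all other factors, because $|v|\le C/\delta$. The second term of (1.1) is treated in the same way around $-\theta$.

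Now choose a Schwartz function $\chi$ with $\hat\chi$ supported in $[-1,1]$ and $\hat\chi(0)=1$. Then $\sum_{k\in\mathbf Z}\chi(\cdot-k)=1$. Set
$$e_{\lambda y}(x)=\rho_\lambda(x)\,\chi((x\cdot\theta^\perp-y)/s).$$
If $G$ is the profile of $\rho_\lambda$, then $s^{-1/2}e_{\lambda y}$ has profile $G(u,y+sv)\chi(v)$, whose Schwartz seminorms are $O((1+|y|)^{-L})$. The spectrum, originally in $\{2\le\delta|\xi|\le C\}$, moves by at most $1/s\le1/\delta$. So it remains in an annulus. □

## V. Proof of the Uncertainty Principle

Let $s=s_j$ and $s'=s_j'=\delta/s$. The hypothesis gives $\delta\le s,s'\le1$.

### A. Wavelets

Use the pieces of Lemma IV.2a, with $\sigma=(\delta/s)^{d-1}$, the gauge $D$, and $S=s$. Then (3.1) follows from (4.1).

We check (3.2) in every dimension. Let $v$ be the difference of the two centers. The sum is empty unless $|v|\le As$. In that case, the proportion of $\theta\in\Theta$ with $|v\cdot\theta|\le A\delta$ is at most
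$$C(A\delta/|v|+\delta/s)\le CA\delta/|v|\le CA^{d+1}k_s(|v|).$$

Return to $d=2$. Let $1\le K\le1/s$, and fix any ridgelet, with line $\ell$. Call a piece $A$-near if $D'(\ell)\le A$. By (4.2), we may take $M=\delta^{1/2}$ in (3.4).

The centers of $A$-near pieces lie in the window and within $A\delta$ of $\ell$. Cover this region by $CA^2/(Ks)$ rectangles of length $Ks/A$ along $\ell$ and width $\delta$. Suppose two wavelets of $T$ have centers $p,p'$ in the same rectangle, and the piece at $(p,\theta)$ is $A$-near. Then
$$|p-p'|\le2Ks,\qquad |(p-p')\cdot\theta|\le\delta+\frac{Ks}{A}\cdot\frac{A\delta}{s}\le2K\delta,$$
so this piece is crowded.

Hence each rectangle contains at most one wavelet with a free $A$-near piece. That wavelet has at most $CA$ such pieces. Thus $B=C/(Ks)$, and the sum in (3.4) is at most $C\delta^{1/2}/(Ks)=Cw_j/K$. Now (3.3), with the ridgelet expansion of $h$, gives
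$$\sum_{Q\in T}|\langle h,\psi_Q\rangle|\le C(K^4\kappa+K^{-1})Z_j(h),\qquad\kappa=\kappa(T;s).$$
If $\kappa\le1$, take $K=\min(\kappa^{-1/5},1/s)$ to obtain (1.2). If $\kappa>1$, then (1.2) is trivial.

### B. Ridgelets

Use the pieces of Lemma IV.2b, with $\sigma=s(1+|y|)^{-5}$, the gauge $D'$, and $S=s'$. Then (3.1) follows from (4.2), since the rapid decay in $y$ absorbs the power of $1+|x_0|$.

To check (3.2), let the active line be $(t,\theta)$, with $|t|\le R$. Orient the other line as $(t',\theta+\Delta)$, with $|\Delta|\le\pi/2$. Put $\varrho=|\Delta|+|t-t'|$, which is at least the distance between the lines. The condition $D'\le A$ reads
$$|\Delta|\le As',\qquad|t\cos\Delta-t'+y\sin\Delta|\le A\delta.\tag{5.1}$$
It implies
$$\varrho\le A\delta+(1+R+|y|)|\Delta|.\tag{5.2}$$
In particular $\varrho\le CA(1+|y|)s'$, so that
$$(1+|y|)^{-3}\le CA^3(1+\varrho/s')^{-3}.\tag{5.3}$$

We claim that, summing over the $y\in s\mathbf Z$ that satisfy (5.1),
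$$\sum s(1+|y|)^{-2}\le C(A\delta/\varrho+s)\le CA\frac{\delta}{\varrho}\Big(1+\frac{\varrho}{s'}\Big).\tag{5.4}$$
If $\varrho\le2A\delta$, this holds because the sum is bounded. Otherwise (5.2) gives $(1+|y|)^{-1}\le\min(1,C|\Delta|/\varrho)$, while (5.1) confines $y$ to an interval of length $CA\delta/|\Delta|$. This proves (5.4). Multiplying (5.3) and (5.4) gives (3.2).

Now let $1\le K\le1/s'$, and fix any wavelet, with center $q$. Call a piece $A$-near if
$$|y|\le A,\qquad|t-q\cdot\theta|\le A\delta,\qquad|y-q\cdot\theta^\perp|\le As.$$
By (4.1), we may again take $M=\delta^{1/2}$.

Sort the ridgelets having such a piece according to $\theta$, in intervals of length $Ks'/A$, and according to $u=t-q\cdot\theta$, in intervals of length $\delta$. There are at most $CA^2/(Ks')$ classes.

Suppose two ridgelets, with parameters $(u,\theta)$ and $(u',\theta+\Delta)$, share a class. The center of an $A$-near piece of the first is $q+u\theta+v\theta^\perp$, with $|v|\le As$. Its distance from the second line is
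$$|u\cos\Delta-u'+v\sin\Delta|\le\delta+(A\delta+As)|\Delta|\le3K\delta.$$
Also $s|\Delta|/\delta\le K$. So the piece is crowded.

Each class therefore contributes at most $CA$ free $A$-near pieces. The sum in (3.4) is at most $C\delta^{1/2}/(Ks')=C/(Kw_j)$. Apply (3.3) with the wavelet expansion of $h$, multiply by $w_j$, and choose $K$ as before, with $s'$ in place of $s$. This proves (1.3) and completes the proof of Theorem I.3. □

## VI. Picket Fences for Points and Lines

We prove Theorem I.2b. Suppose that a finite set $\Gamma$ carries more than half of the weighted norm of the two coefficient sequences of some $h$. Let $z$ consist of the wavelet coefficients of $h$ and the ridgelet coefficients of $-h$. Then $z_\Gamma$ and $-z_{\Gamma^c}$ represent the same function, and the second is cheaper. So it suffices to find such $h$ and $\Gamma$.

For a packet of length $1$, summing (4.2) with $L=3$ gives
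$$\sum_\lambda|\langle\gamma,\rho_\lambda\rangle|\le C(1+|x_0|)^4,\qquad\sum_{i>j+A\ \text{or}\ D'(\ell_\lambda)>A}|\langle\gamma,\rho_\lambda\rangle|\le\frac{C(1+|x_0|)^4}{A}.\tag{6.1}$$
Here we used that an angular interval of length $\delta$ contains $O(2^{i-j})$ of the angles at angular level $i$.

Fix a Schwartz function $g\ge0$ with $g(0)>0$, with $\hat g$ compactly supported, and with at least nine tenths of its integral in the unit disc. Note that $\delta=s_js_j'$ is small.

### A. A Lattice of Points

Let $r$ be a small multiple of $\delta$ in the sense that $r/\delta$ is a positive integer and $r\le\sqrt\delta$. Using level-$j$ wavelets of a single type, set
$$h=\sum_{x_Q\in r\mathbf Z^2}g(x_Q)\psi_Q.$$
Its wavelet norm is comparable to $r^{-2}$, and at least four fifths of that norm comes from centers in the unit disc. By Poisson summation,
$$\hat h(\xi)=\delta r^{-2}\,\hat\Psi(\delta\xi)\sum_{\mu\in(2\pi/r)\mathbf Z^2}\hat g(\xi-\mu).$$
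So $h$ is a sum of at most $C(r/\delta)^2$ functions $\delta r^{-2}e^{i\mu\cdot x}g_\mu(x)$. Here $2\le\delta|\mu|\le C$, and the $g_\mu$ are bounded in the Schwartz space and have spectrum in a fixed ball.

Put $\theta=\mu/|\mu|$, and multiply $e^{i\mu\cdot x}g_\mu$ by the partition of unity $\chi(x\cdot\theta/\delta-k)$, $k\in\mathbf Z$. The $k$th term is $\delta^{1/2}(1+\delta|k|)^{-6}$ times a packet of length $1$ at $(k\delta\theta,\theta)$. By (6.1), the ridgelet ℓ¹ norm of $e^{i\mu\cdot x}g_\mu$ is at most $C\delta^{-1/2}$.

The weighted ridgelet norm of $h$ is therefore at most
$$Cw_j(r/\delta)^2\cdot\delta r^{-2}\cdot\delta^{-1/2}=Cw_j\delta^{-3/2}=Cr_j^{-2}.$$
Take $r$ between $c_1r_j/2$ and $c_1r_j$, with $c_1$ a small constant. Such a multiple of $\delta$ exists when $s_j'\le c_1^2$, since $r_j/\delta=(s_j')^{-1/2}$. The lattice wavelets in the unit disc then carry more than half of the total norm. This gives the first example, and also the converse in Theorem I.1.

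### B. A Lattice of Lines

Let $g_1$ be smooth and supported in $[-1,1]$, with $g_1(0)=1$. Let $\psi$ be the one-dimensional Meyer wavelet. For $\delta\le r\le\sqrt\delta$, set
$$h=\sum_{a,b\in r\mathbf Z}h_{ab},\qquad h_{ab}(x)=g_1(a)\,g(x)\,\delta^{-1/2}\psi\Big(\frac{x_2-ax_1-b}{\delta}\Big).$$

*Wavelet coefficients.* Poisson summation in $b$ gives
$$h(x)=g(x)\frac{\delta^{1/2}}{r}\sum_{k\in\mathbf Z}\hat\psi(2\pi k\delta/r)\,e^{2\pi ikx_2/r}\sum_{l\in\mathbf Z}g_1(rl)\,e^{-2\pi iklx_1}.$$
At most $Cr/\delta$ values of $k$ contribute, and all are nonzero. The inner sum is at most $Cr^{-1}(1+\operatorname{dist}(kx_1,\mathbf Z)/r)^{-2}$ in modulus, so its absolute value has bounded integral over each unit interval. Thus $\|h\|_{L^1}\le C\delta^{-1/2}$.

Only boundedly many levels meet the spectrum of $h$, and on each of them $\sum_Q|\psi_Q|\le C/\delta$. The wavelet norm of $h$ is therefore at most
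$$C\delta^{-3/2}=Cw_j(r_j')^{-2}.\tag{6.2}$$

*Ridgelet coefficients.* Each $h_{ab}$ is $(1+|b|)^{-6}$ times a packet of length $1$, centered at the point of the line $x_2=ax_1+b$ nearest the origin. For $|a|\le1$ and $|b|\le A$, let $\Gamma_{ab}$ consist of the ridgelets with $|j'-j|\le C$, $i\le j+A$, and $D'(\ell_\lambda)\le A$ for that packet. For other $(a,b)$, let $\Gamma_{ab}$ be empty.

Each $\Gamma_{ab}$ has at most $C_A$ members, whose lines lie within $C_A\delta$ of the lattice line. Distinct lattice lines are at least $r/2$ apart. If $r\ge8C_A\delta$, the $\Gamma_{ab}$ are thus disjoint. Their union $\Gamma$ is $(r/4,C_A)$-spaced and lies in a window depending only on $A$.

By (6.1), the coefficients of the $h_{ab}$ outside their own sets $\Gamma_{ab}$ have total modulus at most $Cr^{-2}/A$. On the other hand, the ridgelet ℓ¹ norm of $h_{ab}$ is at least $\|h_{ab}\|_2$, and $\|h_{ab}\|_2$ is bounded below for $(a,b)$ in a fixed neighborhood of the origin. It follows that
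$$\sum_{\lambda\in\Gamma}|\langle h,\rho_\lambda\rangle|\ge(c_2-C/A)r^{-2},\qquad\sum_{\lambda\notin\Gamma}|\langle h,\rho_\lambda\rangle|\le Cr^{-2}/A,$$
with $c_2>0$ and $C$ independent of $A$. All weights involved are comparable to $w_j$.

Fix $A$ large, and then take $r=c_1r_j'$ with $c_1$ small. Comparison with (6.2) shows that $\Gamma$ carries more than half of the total norm. Finally, $r/\delta=c_1s_j^{-1/2}$ exceeds $8C_A$ once $s_j$ is small. This completes the proof of Theorem I.2. □

## VII. Spherical Shells

We prove Theorem I.4. Consider the active atoms of one basis at one level. Applying a unitary multiplier to the whole dictionary, we may assume that this is the wavelet basis. Split the atoms as in Lemma IV.2a, with $s=\sqrt\delta$. Conditions (3.1) and (3.2) were checked in Section V-A.

The other atoms have the form $e^{-i\tau|D|}\psi_{Q'}$, with $\tau$ in a fixed finite set of nonzero numbers. In the coordinates $\xi=u\theta/\delta+v/\sqrt\delta$,
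$$|\xi|-\theta\cdot\xi=\frac{|v|^2}{u+\sqrt{u^2+\delta|v|^2}}.$$
This has bounded derivatives on the spectrum of a piece. So $e^{i\tau|D|}$ carries the packet at $(p,\theta)$ to a packet at $(p-\tau\theta,\theta)$.

Fix $\tau$ and $Q'$, and put $z=x_{Q'}-p+\tau\theta$. Call the piece at $(p,\theta)$ $A$-near if
$$|z|\le A\sqrt\delta,\qquad|z\cdot\theta|\le A\delta.$$
By (4.1), we may take $M=\delta^{(d-1)/2}$.

Let $1\le K\le1/\delta$, and put $\varepsilon=\min(1,1/|\tau|)\sqrt{K\delta}/A$. Sort the $A$-near pieces according to

- $\theta$, in sets of diameter $\varepsilon$;
- $z$, in cubes of diameter $\sqrt\delta$;
- $z\cdot\theta$, in intervals of length $\delta$.

There are at most $C\varepsilon^{1-d}A^{d+1}$ classes. For two pieces in one class, $p'-p=\tau(\theta'-\theta)+z-z'$. Hence
$$|p'-p|\le|\tau|\varepsilon+\sqrt\delta\le3K\sqrt\delta,$$
$$|(p'-p)\cdot\theta|\le\tfrac12|\tau|\varepsilon^2+\delta+A\sqrt\delta\,\varepsilon\le3K\delta.$$
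The free pieces in a class therefore belong to a single atom. Since $\tau\ne0$, one atom has at most $CA^{d-1}$ pieces that are $A$-near. We may thus take $B=C(K\delta)^{-(d-1)/2}$, and the sum in (3.4) is at most $CK^{-(d-1)/2}$.

Now take any summable representation of zero in the merged dictionary. Let $h$ be the part synthesized by the chosen basis. The other bases give a second expansion of $h$. By (3.3), the coefficients on the active set at this level have ℓ¹ norm at most
$$C\big(K^{d+2}\kappa+K^{-(d-1)/2}\big)$$
times the ℓ¹ norm of all coefficients at neighboring levels. For an $r$-separated family, (2.1) gives $\kappa\le C\delta^{(d+1)/2}/r^d$.

Choose $K$ large, and then choose the constant of the theorem large. After summing over families, levels and bases, the active set carries at most a quarter of the norm. The argument of Section II completes the proof. □

## VIII. Discussion

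### A. Supports That Are Not Evenly Spaced

Theorem I.3 covers more than separated sets. Take $w_j=1$ and $0<a<1$. Suppose that, for $\delta\le u\le\sqrt\delta$, each active atom has at most $c(u/\delta)^a$ other active atoms of its kind and level within distance $u$, where $c<1$. Dyadic summation gives
$$\kappa\le C_a\big(c+\delta^{(1-a)/2}\big).$$
So recovery is exact in the window when $c$ is small and the levels are fine. No condition is needed at distances above $2^{-j/2}$. Because (1.2) and (1.3) can be added over subsets, one may also include a small multiple of $2^{j/2}$ arbitrarily placed atoms of the window at each level.

### B. Open Questions

Theorem I.2b limits ℓ¹ minimization with slowly varying level weights. It does not rule out a different decoder that is told the supports are separated. We also do not know whether the exponent in Theorem I.4 is optimal.

Finally, a small potential excludes dense clusters. It is natural to ask whether it suffices that every ball of radius $2^{-j/2}$, of points or of lines, contain at most $c2^{j/2}$ active atoms. That would mean the counting condition of [1] need only hold locally. We have not proved this.
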